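\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}

\title[Every period except three and four]{Total memory loss on parallel resources with nonlinear costs: every period except three and four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Experience-Weighted Attraction learning in nonatomic congestion games on parallel resources, when agents remember only the last round. For two resources with linear costs, Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras proved that such agents always approach an equilibrium or a cycle of period two. We determine exactly how much of this restriction on periods survives for more resources and arbitrary nondecreasing costs. Periods three and four are impossible in every such game. No other period is excluded: a single game with five resources and increasing polynomial costs has orbits of all the remaining periods, and it has positive topological entropy.

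With three resources and increasing polynomial costs, the memoryless dynamics can have a hyperbolic strange attractor. The costs can be taken arbitrarily $C^1$-close to identical linear ones. Alternatively, given $\sigma_0<1$, they can be chosen so that for every memory loss $\sigma\le\sigma_0$ all interior trajectories converge to equilibrium. Thus memory loss can create chaos. The costs in our examples are not affine, and we do not claim that they are convex.
\end{abstract}

\section{Introduction}

In a nonatomic congestion game, a large population divides itself among resources that become more expensive as their load grows. These games have a convex potential, and cautious learning rules converge in them. Aggressive rules need not. Multiplicative Weights Update is Li-Yorke chaotic on two linear resources with different slopes once the intensity of choice is large \cite{CFMP}.

Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras \cite{BCFMP} found that forgetting counteracts this. Their agents follow the Experience-Weighted Attraction (EWA) rule, which discounts past costs at a rate $\sigma\in[0,1]$. For two linear resources and large intensity of choice, the range of games in which a cycle of period two replaces chaos widens as $\sigma$ grows. At $\sigma=1$ the protection is complete: in every game and at every intensity, each trajectory approaches a fixed point or a cycle of period two \cite[Proposition 4.12]{BCFMP}. The case of more resources is left open there.

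The endpoint $\sigma=1$ is a natural place to test how far this phenomenon extends. There are two reasons to expect it to be tame. With two resources, the dynamics is a decreasing interval map for any nondecreasing costs. With any number of resources and affine costs, a classical Lyapunov function excludes periods above two (Remark~\ref{rem:affine}). Neither argument applies to three or more resources with nonlinear costs. Does total memory loss still restrict the dynamics there, and if so, what exactly does it exclude?

\medskip
{\bf Our results.} All games below consist of parallel resources. For any number of resources and any nondecreasing costs, the memoryless dynamics has no orbit of period three or four (Theorem~\ref{thm:forbidden}). So period three, the certificate of chaos used in \cite{BCFMP}, is never available.

This restriction on periods cannot be improved. We construct one game with five resources and increasing polynomial costs whose set of periods is exactly
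\[
\{1,2,5,6,7,8,\dots\}.
\]
Its dynamics is Li-Yorke chaotic, with topological entropy at least $\log 1.32$ (Theorem~\ref{thm:all}). Any finite set of these periods is realized by coexisting attracting cycles in some game of the same kind (Corollary~\ref{cor:attracting}).

Next we show that chaos needs only three resources, which is the least possible number, and that it can attract an open set of initial conditions. In suitable coordinates, iterates of three-resource memoryless dynamics approximate every smooth orientation-preserving embedding of a disc (Theorem~\ref{thm:universal}). In particular, strange attractors occur for costs arbitrarily $C^1$-close to identical linear costs (Corollary~\ref{cor:plykin}).

Finally, the effect found in \cite{BCFMP} can be reversed. For every $\sigma_0<1$ there is a three-resource game in which all interior trajectories converge to equilibrium whenever $\sigma\le\sigma_0$, while at $\sigma=1$, with the same intensity of choice, there is a strange attractor (Theorem~\ref{thm:create}).

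The examples are designed for ease of proof. Their polynomial degrees are not controlled, and their chaotic sets occupy small regions of the simplex.

\section{Related literature}

{\bf Chaos in congestion games.} Li-Yorke chaos for Multiplicative Weights Update was proved in \cite{PPP} for a game with two agents. It was proved in \cite{CFMP} for nonatomic games, including games with many parallel linear resources. Later work treats other regularizers \cite{BCFKMP}, heterogeneous populations \cite{PNAS}, monomial costs on two resources \cite{PGLM}, and invariant measures \cite{Natural}. In these results agents accumulate their past costs. The closest work to ours is \cite{BCFMP}, which studies the discounted rule of \cite{CH,GF} on two resources. Its chaos theorem requires $\sigma<1$.

{\bf Memoryless logit dynamics.} At $\sigma=1$, EWA becomes iteration of the logit response, a basic day-to-day model of route choice \cite{CC}. Recent papers analyze the spectrum of this map and conditions for convergence to its fixed point \cite{BB,Wang}. For synchronously updated neural networks with symmetric linear interactions, the restriction to periods one and two is classical \cite{GO,MW,Koiran}. We know of no earlier result determining the possible periods of the logit response on parallel resources with nonlinear costs.

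{\bf Constructions of complicated dynamics.} Our five-resource example uses costs that are either flat or very steep near prescribed loads. This is in the spirit of the anti-integrable limit \cite{AA}, and we verify it by a covering argument as in \cite{ZG}. Our three-resource example uses the idea of building arbitrary dynamics from long products of maps close to the identity, as in \cite{Turaev}. For continuous-time learning in matrix games, a universality theorem was proved in \cite{AFP}. The particular difficulty here is that we may choose only one increasing function of one variable for each resource.

\section{Model}

\subsection{Congestion games and EWA}
A unit mass of agents uses $m\ge2$ parallel resources. The state is a point $x$ of the simplex $\Delta=\{x\in\R^m:x_i\ge0,\ \sum_ix_i=1\}$. Resource $i$ costs $c_i(x_i)$, where $c_i\colon[0,1]\to\R$ is continuous and nondecreasing. We call the game \emph{polynomial} if every $c_i$ is a polynomial with $c_i'>0$ on $[0,1]$.

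With intensity of choice $a>0$ and memory loss $\sigma\in[0,1]$, the EWA map is
\begin{equation}\label{ewa}
f_\sigma(x)_i=\frac{x_i^{1-\sigma}e^{-ac_i(x_i)}}{\sum_jx_j^{1-\sigma}e^{-ac_j(x_j)}} .
\end{equation}
For $m=2$ and linear costs this is the map of \cite{BCFMP}. Only the products $ac_i$ matter, so \emph{we set $a=1$ throughout}. Adding a common constant to all costs does not change \eqref{ewa}, so the costs in our examples can be made positive.

We write $f=f_1$ for the memoryless map. Along a trajectory $x(n+1)=f(x(n))$ we have
\begin{equation}\label{log}
\log x_i(n+1)=\mu(n)-c_i(x_i(n)),\qquad \mu(n)=-\log\sum_je^{-c_j(x_j(n))}.
\end{equation}
The resources thus interact only through the common signal $\mu(n)$.

Let $T=\{\xi\in\R^m:\sum_i\xi_i=0\}$. For an interior point $z\in\Delta$, put $\Sigma_z=\diag(z)-zz^{\top}$. With coordinatewise division, and with $e_i$ the standard basis vectors,
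\begin{equation}\label{sigma}
\Sigma_z(\xi/z)=\xi\quad(\xi\in T),\qquad \Sigma_ze_i=z_i(e_i-z).
\end{equation}
For $C^1$ costs, the derivative of $f$ on $T$ is
\begin{equation}\label{Df}
Df(x)=-\Sigma_{f(x)}\diag\big(c_i'(x_i)\big).
\end{equation}

In a polynomial game, $f$ is a diffeomorphism onto its image. Indeed, if $f(x)=f(y)$, then $c_i(x_i)-c_i(y_i)$ does not depend on $i$. All the differences $x_i-y_i$ then have the same sign, so they vanish. The same argument applied to \eqref{Df} shows that $Df$ is injective on $T$.

\subsection{Periods, attractors and chaos}
The period of an orbit always means its least period. A continuous map $F$ of a compact metric space is \emph{Li-Yorke chaotic} if there is an uncountable set in which all distinct $x,y$ satisfy
\[
\liminf_n d(F^nx,F^ny)=0<\limsup_n d(F^nx,F^ny).
\]
Positive topological entropy $h(F)$ implies Li-Yorke chaos \cite{BGKM}.

A \emph{hyperbolic strange attractor} is a compact, invariant, transitive, uniformly hyperbolic set that is not a periodic orbit and equals $\bigcap_nF^n(U)$ for a trapping neighborhood $U$. It has positive entropy and an open basin, and it persists under $C^1$-small perturbations of $F$. Plykin's construction gives a smooth orientation-preserving embedding of a closed disc into its interior that has such an attractor (see \cite{Plykin} and \cite[Chapters 17 and 18]{KH}).

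We will also use the Poincar\'e--Miranda theorem \cite{Miranda}. It says that a continuous map $(F_1,\dots,F_k)$ on a box in $\R^k$ has a zero if, for each $j$, the function $F_j$ is negative on the lower face and positive on the upper face in the $j$-th direction. Finally, we write $\KL(x\|y)=\sum_ix_i\log(x_i/y_i)$.

\section{Results}

\subsection{Two periods are forbidden}

\begin{theorem}\label{thm:forbidden}
For any number of parallel resources and any nondecreasing costs, the memoryless map $f$ has no periodic orbit of period $3$ or $4$.
\end{theorem}

The proof finds two times at which the loads of all resources are ordered in the same way. Since the total load is fixed, the two states must coincide.

\begin{proof}
Let $x(n)$, $n\in\mathbb Z$, be a periodic trajectory. For a lag $k$, put
\[
d_i(n)=x_i(n+k)-x_i(n),\qquad s(n)=\mu(n+k)-\mu(n).
\]
By \eqref{log} and the monotonicity of $c_i$,
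\begin{equation}\label{signs}
\begin{aligned}
s(n)\ge0\ \text{ and }\ d_i(n)\le0&\quad\Longrightarrow\quad d_i(n+1)\ge0,\\
s(n)\le0\ \text{ and }\ d_i(n)\ge0&\quad\Longrightarrow\quad d_i(n+1)\le0.
\end{aligned}
\end{equation}
Also $\sum_id_i(n)=0$.

Suppose that $x(n+3)=x(n)$, and take $k=1$. Then $s(0)+s(1)+s(2)=0$. After shifting time, we may assume that either $s(0),s(2)\ge0\ge s(1)$, or all these inequalities are reversed. Consider the first case. If $d_i(0)<0$, then \eqref{signs} gives in turn $d_i(1)\ge0$, $d_i(2)\le0$ and $d_i(3)\ge0$. This contradicts $d_i(3)=d_i(0)$. Hence $d_i(0)\ge0$ for all $i$, and so $x(1)=x(0)$. The second case is symmetric.

Suppose that $x(n+4)=x(n)$, and take $k=2$. Then $s(n+2)=-s(n)$ and $d_i(n+2)=-d_i(n)$. After shifting time, we may assume that $s(0)\ge0\ge s(1)$. If $d_i(0)<0$, then \eqref{signs} gives $d_i(1)\ge0$ and then $d_i(2)\le0$. This contradicts $d_i(2)=-d_i(0)$. Hence $d_i(0)\ge0$ for all $i$, and so $x(2)=x(0)$.
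\end{proof}

The theorem is specific to total memory loss. For each $\sigma\in(0,1)$, period three occurs in some two-resource linear game, by the proof of \cite[Theorem 4.21]{BCFMP}.

\begin{remark}\label{rem:affine}
{\rm For affine costs $c_i(t)=\alpha_it+\gamma_i$, the classical argument of \cite{GO,MW} excludes all periods above two. The function
\[
H(x,y)=\sum_i\big(x_i\log x_i+y_i\log y_i+\alpha_ix_iy_i+\gamma_i(x_i+y_i)\big)
\]
is symmetric, and it equals $\KL(y\|f(x))$ plus a function of $x$. Therefore
\[
H(x(n),x(n+1))=H(x(n-1),x(n))-\KL\big(x(n-1)\,\|\,x(n+1)\big).
\]
On a periodic orbit all the $\KL$ terms must vanish.}
\end{remark}

\subsection{All other periods occur}

\begin{theorem}\label{thm:all}
There is a polynomial game with five parallel resources for which the set of periods of $f$ is exactly $\N\setminus\{3,4\}$. In this game $h(f)\ge\log\beta$, where $\beta=1.3247\ldots$ is the real root of $\beta^3=\beta+1$. In particular, $f$ is Li-Yorke chaotic.
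\end{theorem}

One resource will carry almost all of the flow. Its cost lets us make the signal $\mu$ an arbitrary nonincreasing function of the total load on the other four. Of those four, two have locally flat costs, so their loads are determined by the past. The other two have locally steep costs, so their loads can be steered towards a prescribed future. Together they can either wait near equilibrium or make an excursion that repeats after five steps.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We first build a model map of $\R^4$, and then realize it by a game.

Let $\Gamma$ be the directed graph on $\{1,\dots,8\}$ with edges
\[
1\to2\to3\to4\to5,\qquad 5\to1,\quad 5\to6,\quad 6\to6,\quad 6\to1,\qquad 7\to8\to7 .
\]
For $v\in\R^4$ put
\[
R(v)=\sum_{i=1}^4t_ie^{v_i},\qquad (t_1,t_2,t_3,t_4)=(1,\ 14e^{-20},\ 5,\ 15e^{-17}).
\]
To each vertex $s$ we attach a number $\bar\mu(s)$ and a point $\bar v(s)\in\R^4$, as follows. The last row is rounded.
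\[
\begin{array}{c|rrrrrrrr}
\toprule
s&1&2&3&4&5&6&7&8\\
\midrule
\bar\mu&-2&-3&-20&-2&0&0&-20&0\\
\b_PLACEHOLDER_\end{array}
\]

\end{proof}
\end{document}

The source above broke off inside the table. The complete paper follows and replaces it.

```latex
\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}

\title[Every period except three and four]{Total memory loss on parallel
resources with nonlinear costs: every period except three and four}

\begin{document}
\maketitle

\begin{abstract}
We study Experience-Weighted Attraction learning in nonatomic congestion games
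on parallel resources, when agents remember only the last round. For two
resources with linear costs, Bielawski, Chotibut, Falniowski, Misiurewicz and
Piliouras proved that such agents always approach an equilibrium or a cycle of
period two. We determine exactly how much of this restriction on periods
survives for more resources and arbitrary nondecreasing costs. Periods three
and four are impossible in every such game. No other period is excluded: a
single game with five resources and increasing polynomial costs has orbits of
all the remaining periods, and it has positive topological entropy.

With three resources and increasing polynomial costs, the memoryless dynamics
can have a hyperbolic strange attractor. The costs can be taken arbitrarily
$C^1$-close to identical linear ones of a suitable slope. Alternatively, given
$\sigma_0<1$, they can be chosen so that for every memory loss
$\sigma\le\sigma_0$ all interior trajectories converge to equilibrium. Thus
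memory loss can create chaos. The costs in our examples are not affine, and we
do not claim that they are convex.
\end{abstract}

\section{Introduction}

In a nonatomic congestion game, a large population divides itself among
resources that become more expensive as their load grows. These games have a
convex potential, and cautious learning rules converge in them. Aggressive
rules need not. Multiplicative Weights Update is Li-Yorke chaotic on two linear
resources with different slopes once the intensity of choice is large
\cite{CFMP}.

Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras \cite{BCFMP} found
that forgetting counteracts this. Their agents follow the Experience-Weighted
Attraction (EWA) rule, which discounts past costs at a rate $\sigma\in[0,1]$.
For two linear resources and large intensity of choice, the range of games in
which a cycle of period two replaces chaos widens as $\sigma$ grows. At
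$\sigma=1$ the protection is complete: in every such game and at every
intensity, each trajectory approaches a fixed point or a cycle of period two
\cite[Proposition 4.12]{BCFMP}. The case of more resources is left open there.

The endpoint $\sigma=1$ is a natural place to test how far this phenomenon
extends. There are two reasons to expect it to be tame. With two resources, the
dynamics is a nonincreasing interval map for any nondecreasing costs. With any
number of resources and affine costs, a classical Lyapunov function excludes
periods above two (Remark~\ref{rem:affine}). Neither argument applies to three
or more resources with nonlinear costs. Does total memory loss still restrict
the dynamics there, and if so, which periods does it exclude?

\medskip
{\bf Our results.} All games below consist of parallel resources. For any
number of resources and any nondecreasing costs, the memoryless dynamics has no
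orbit of period three or four (Theorem~\ref{thm:forbidden}). So period three,
the certificate of chaos used in \cite{BCFMP}, is never available.

This restriction on periods cannot be improved. We construct one game with five
resources and increasing polynomial costs whose set of periods is exactly
\[
\{1,2,5,6,7,8,\dots\}.
\]
Its dynamics is Li-Yorke chaotic, with topological entropy at least $\log 1.32$
(Theorem~\ref{thm:all}). Any finite set of these periods is realized by
coexisting attracting cycles in some game of the same kind
(Corollary~\ref{cor:attracting}).

Next we show that chaos needs only three resources, which is the least possible
number, and that it can attract an open set of initial conditions. In suitable
coordinates, iterates of three-resource memoryless dynamics approximate every
smooth orientation-preserving embedding of a disc
(Theorem~\ref{thm:universal}). In particular, strange attractors occur for
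costs arbitrarily $C^1$-close to identical linear costs of a suitable slope
(Corollary~\ref{cor:plykin}).

Finally, the effect found in \cite{BCFMP} can be reversed. For every
$\sigma_0<1$ there is a three-resource game with increasing polynomial costs in
which all interior trajectories converge to equilibrium whenever
$\sigma\le\sigma_0$. At $\sigma=1$, with the same intensity of choice, this game
has a strange attractor (Theorem~\ref{thm:create}).

The examples are designed for ease of proof. Their polynomial degrees are not
controlled, and their chaotic sets occupy small regions of the simplex.

\section{Related literature}

{\bf Chaos in congestion games.} Li-Yorke chaos for Multiplicative Weights
Update was proved in \cite{PPP} for a game with two agents. It was proved in
\cite{CFMP} for nonatomic games, including games with many parallel linear
resources. Later work treats other regularizers \cite{BCFKMP}, heterogeneous
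populations \cite{PNAS}, monomial costs on two resources \cite{PGLM}, and
invariant measures \cite{Natural}. In these results agents accumulate their
past costs. The closest work to ours is \cite{BCFMP}, which studies the
discounted rule of \cite{CH,GF} on two resources. Its chaos theorem requires
$\sigma<1$.

{\bf Memoryless logit dynamics.} At $\sigma=1$, EWA becomes iteration of the
logit response, a basic day-to-day model of route choice \cite{CC}. Recent
papers analyze the spectrum of this map and conditions for convergence to its
fixed point \cite{BB,Wang}. For synchronously updated neural networks with
symmetric linear interactions, the restriction to periods one and two is
classical \cite{GO,MW,Koiran}. We know of no earlier result determining the
possible periods of the logit response on parallel resources with nonlinear
costs.

{\bf Constructions of complicated dynamics.} Our five-resource example uses
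costs that are either flat or very steep near prescribed loads. This is in the
spirit of the anti-integrable limit \cite{AA}, and we verify it by a covering
argument as in \cite{ZG}. Our three-resource example uses the idea of building
arbitrary dynamics from long products of maps close to the identity, as in
\cite{Turaev}. For continuous-time learning in matrix games, a universality
theorem was proved in \cite{AFP}. The particular difficulty here is that we may
choose only one increasing function of one variable for each resource.

\section{Model}

\subsection{Congestion games and EWA}
A unit mass of agents uses $m\ge2$ parallel resources. The state is a point $x$
of the simplex $\Delta=\{x\in\R^m:x_i\ge0,\ \sum_ix_i=1\}$. Resource $i$ costs
$c_i(x_i)$, where $c_i\colon[0,1]\to\R$ is continuous and nondecreasing. We
call the game \emph{polynomial} if every $c_i$ is a polynomial with $c_i'>0$ on
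$[0,1]$.

With intensity of choice $a>0$ and memory loss $\sigma\in[0,1]$, the EWA map is
\begin{equation}\label{ewa}
f_\sigma(x)_i=\frac{x_i^{1-\sigma}e^{-ac_i(x_i)}}
{\sum_jx_j^{1-\sigma}e^{-ac_j(x_j)}} .
\end{equation}
For $m=2$ and linear costs this is the map of \cite{BCFMP}. Only the products
$ac_i$ matter, so \emph{we set $a=1$ throughout}. Adding a common constant to
all costs does not change \eqref{ewa}, so the costs in our examples can be made
positive.

We write $f=f_1$ for the memoryless map. Along a trajectory $x(n+1)=f(x(n))$ we
have
\begin{equation}\label{log}
\log x_i(n+1)=\mu(n)-c_i(x_i(n)),\qquad
\mu(n)=-\log\sum_je^{-c_j(x_j(n))}.
\end{equation}
The resources thus interact only through the common signal $\mu(n)$.

Let $T=\{\xi\in\R^m:\sum_i\xi_i=0\}$. For an interior point $z\in\Delta$, put
$\Sigma_z=\diag(z)-zz^{\top}$. With coordinatewise division, and with $e_i$ the
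standard basis vectors,
\begin{equation}\label{sigma}
\Sigma_z(\xi/z)=\xi\quad(\xi\in T),\qquad \Sigma_ze_i=z_i(e_i-z).
\end{equation}
For $C^1$ costs, the derivative of $f$ on $T$ is
\begin{equation}\label{Df}
Df(x)=-\Sigma_{f(x)}\diag\big(c_i'(x_i)\big).
\end{equation}

In a polynomial game, $f$ is a diffeomorphism onto its image. Indeed, if
$f(x)=f(y)$, then $c_i(x_i)-c_i(y_i)$ does not depend on $i$. All the
differences $x_i-y_i$ then have the same sign, so they vanish. The same
argument applied to \eqref{Df} shows that $Df$ is injective on $T$.

\subsection{Periods, attractors and chaos}
The period of an orbit always means its least period. A continuous map $F$ of a
compact metric space is \emph{Li-Yorke chaotic} if there is an uncountable set
in which all distinct $x,y$ satisfy
\[
\liminf_n d(F^nx,F^ny)=0<\limsup_n d(F^nx,F^ny).
\]
Positive topological entropy $h(F)$ implies Li-Yorke chaos \cite{BGKM}.

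A \emph{hyperbolic strange attractor} is a compact, invariant, transitive,
uniformly hyperbolic set that is not a periodic orbit and equals
$\bigcap_nF^n(U)$ for a trapping neighborhood $U$. It has positive entropy and
an open basin, and it persists under $C^1$-small perturbations of $F$. Plykin's
construction gives a smooth orientation-preserving embedding of a closed disc
into its interior that has such an attractor (see \cite{Plykin} and
\cite[Chapters 17 and 18]{KH}).

We will also use the Poincar\'e--Miranda theorem \cite{Miranda}. It says that a
continuous map $(F_1,\dots,F_k)$ on a box in $\R^k$ has a zero if, for each
$j$, the function $F_j$ is negative on the lower face and positive on the upper
face in the $j$-th direction. Finally, we write
$\KL(x\|y)=\sum_ix_i\log(x_i/y_i)$.

\section{Results}

\subsection{Two periods are forbidden}

\begin{theorem}\label{thm:forbidden}
For any number of parallel resources and any nondecreasing costs, the
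memoryless map $f$ has no periodic orbit of period $3$ or $4$.
\end{theorem}

The proof finds two times at which the loads of all resources are ordered in
the same way. Since the total load is fixed, the two states must coincide.

\begin{proof}
Let $x(n)$, $n\in\mathbb Z$, be a periodic trajectory. For a lag $k$, put
\[
d_i(n)=x_i(n+k)-x_i(n),\qquad s(n)=\mu(n+k)-\mu(n).
\]
By \eqref{log} and the monotonicity of $c_i$,
\begin{equation}\label{signs}
\begin{aligned}
s(n)\ge0\ \text{ and }\ d_i(n)\le0&\quad\Longrightarrow\quad d_i(n+1)\ge0,\\
s(n)\le0\ \text{ and }\ d_i(n)\ge0&\quad\Longrightarrow\quad d_i(n+1)\le0.
\end{aligned}
\end{equation}
Also $\sum_id_i(n)=0$.

Suppose that $x(n+3)=x(n)$, and take $k=1$. Then $s(0)+s(1)+s(2)=0$. After
shifting time, we may assume that either $s(0),s(2)\ge0\ge s(1)$, or all these
inequalities are reversed. Consider the first case. If $d_i(0)<0$, then
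\eqref{signs} gives in turn $d_i(1)\ge0$, $d_i(2)\le0$ and $d_i(3)\ge0$. This
contradicts $d_i(3)=d_i(0)$. Hence $d_i(0)\ge0$ for all $i$, and so
$x(1)=x(0)$. The second case is symmetric.

Suppose that $x(n+4)=x(n)$, and take $k=2$. Then $s(n+2)=-s(n)$ and
$d_i(n+2)=-d_i(n)$. After shifting time, we may assume that
$s(0)\ge0\ge s(1)$. If $d_i(0)<0$, then \eqref{signs} gives $d_i(1)\ge0$ and
then $d_i(2)\le0$. This contradicts $d_i(2)=-d_i(0)$. Hence $d_i(0)\ge0$ for
all $i$, and so $x(2)=x(0)$.
\end{proof}

The theorem is specific to total memory loss. For each $\sigma\in(0,1)$, period
three occurs in some two-resource linear game, by the proof of
\cite[Theorem 4.21]{BCFMP}.

\begin{remark}\label{rem:affine}
{\rm For affine costs $c_i(t)=\alpha_it+\gamma_i$, the classical argument of
\cite{GO,MW} excludes all periods above two. The function
\[
H(x,y)=\sum_i\big(x_i\log x_i+y_i\log y_i+\alpha_ix_iy_i+\gamma_i(x_i+y_i)\big)
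\]
is symmetric, and it equals $\KL(y\|f(x))$ plus a function of $x$. Therefore
\[
H(x(n),x(n+1))=H(x(n-1),x(n))-\KL\big(x(n-1)\,\|\,x(n+1)\big).
\]
On a periodic orbit all the $\KL$ terms must vanish.}
\end{remark}

\subsection{All other periods occur}

\begin{theorem}\label{thm:all}
There is a polynomial game with five parallel resources for which the set of
periods of $f$ is exactly $\N\setminus\{3,4\}$. In this game
$h(f)\ge\log\beta$, where $\beta=1.3247\ldots$ is the real root of
$\beta^3=\beta+1$. In particular, $f$ is Li-Yorke chaotic.
\end{theorem}

One resource will carry almost all of the flow. Its cost lets us make the
signal $\mu$, up to a small error, an arbitrary nonincreasing function of the
total load on the other four. Of those four, two have locally flat costs, so
their loads are determined by the past. The other two have locally steep costs,
so their loads can be steered towards a prescribed future. Together they can
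either wait near equilibrium or make an excursion of five steps.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We first build a model map of $\R^4$, and then realize it by a game.

Let $\Gamma$ be the directed graph on $\{1,\dots,8\}$ with edges
\[
1\to2\to3\to4\to5,\qquad 5\to1,\quad 5\to6,\quad 6\to6,\quad 6\to1,
\qquad 7\to8\to7 .
\]
For $v\in\R^4$ put
\[
R(v)=\sum_{i=1}^4t_ie^{v_i},\qquad
(t_1,t_2,t_3,t_4)=(1,\ 14e^{-20},\ 5,\ 15e^{-17}).
\]
To each vertex $s$ we attach a number $\bar\mu(s)$ and a point
$\bar v(s)\in\R^4$, as follows. The last row is rounded.
\[
\begin{array}{c|rrrrrrrr}
s&1&2&3&4&5&6&7&8\\ \hline
\bar\mu&-2&-3&-20&-2&0&0&-20&0\\ \hline
\bar v_1&0&-2&1&-20&2&0&50&-50\\
\bar v_2&0&-2&-3&20&-2&0&50&-50\\
\bar v_3&1&-21&1&-21&0&0&50&-50\\
\bar v_4&0&17&-4&0&0&0&50&-50\\ \hline
R(\bar v)&14.59&15.14&16.31&14.00&12.39&6.00&>100&<1
\end{array}
\]
Let $\delta=1/200$ and $B_s=\bar v(s)+[-\delta,\delta]^4$. These boxes are
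pairwise disjoint.

\begin{lemma}\label{lem:model}
There are a continuous nonincreasing function $M$ and continuous nondecreasing
functions $g_1,\dots,g_4$ on $\R$, all constant near $+\infty$ and near
$-\infty$, such that the map
\[
G(v)_i=M(R(v))-g_i(v_i)
\]
has the following properties for every edge $s\to s'$ and every $v\in B_s$.
\begin{enumerate}
\item For $i=1,2$ we have $G(v)_i=\bar v_i(s')$.
\item For $i=3,4$ we have $G(v)_i\ge\bar v_i(s')+\frac13$ if
$v_i=\bar v_i(s)-\delta$, and $G(v)_i\le\bar v_i(s')-\frac13$ if
$v_i=\bar v_i(s)+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ equal $0$ on $(-\infty,13]$, $-2$ on $[13.5,14.8]$, $-3$ on
$[15,15.5]$, and $-20$ on $[16,\infty)$. Interpolate linearly in between. On
$B_s$ the function $R$ differs from $R(\bar v(s))$ by a factor between
$e^{-\delta}$ and $e^{\delta}$. The table therefore gives $M(R(v))=\bar\mu(s)$
on $B_s$.

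For each edge $s\to s'$, call $\bar\mu(s)-\bar v_i(s')$ a \emph{required value}
of $g_i$ at the point $\bar v_i(s)$. Here is the complete list, in the form
point $\mapsto$ required values:
\begin{align*}
i=1:&\quad -50\mapsto-50;\quad -20,-2\mapsto-4;\quad 0,1,2\mapsto0;
\quad 50\mapsto30,\\
i=2:&\quad -50\mapsto-50;\quad -3\mapsto-40;\quad -2,0,20\mapsto0;
\quad 50\mapsto30,\\
i=3:&\quad -50\mapsto-50;\quad -21\mapsto\{-4,-2\};\quad 0\mapsto\{-1,0\};
\quad 1\mapsto\{1,19\};\quad 50\mapsto30,\\
i=4:&\quad -50\mapsto-50;\quad -4\mapsto-20;\quad 0\mapsto\{-19,-2,0\};
\quad 17\mapsto1;\quad 50\mapsto30.
\end{align*}

For $i=1,2$, each listed point $p$ has one required value, and these values are
nondecreasing in $p$. Let $g_i$ equal that value on $[p-\delta,p+\delta]$.

For $i=3,4$, every required value at a point exceeds every required value at a
smaller point by at least $1$. On $[p-\delta,p+\delta]$, let $g_i$ increase
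linearly from the least required value minus $\frac13$ to the greatest required
value plus $\frac13$.

In both cases interpolate linearly across the gaps and extend by constants. The
resulting functions are nondecreasing, and (1) and (2) follow.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\widetilde G\colon\R^4\to\R^4$ be continuous, with
$\|\widetilde G-G\|_\infty\le\delta/2$ on $\bigcup_sB_s$. For every closed path
$s_0\to s_1\to\dots\to s_N=s_0$ in $\Gamma$, there are points
$v(n)\in B_{s_n}$ with $v(n+1)=\widetilde G(v(n))$ and $v(N)=v(0)$.
\end{lemma}

\begin{proof}
Take indices modulo $N$. On the box $\prod_{n=0}^{N-1}B_{s_n}$ consider the
$4N$ functions
\[
F_{i,n}=v_i(n+1)-\widetilde G(v(n))_i .
\]
For $i=1,2$, pair $F_{i,n}$ with the variable $v_i(n+1)$. By
Lemma~\ref{lem:model}(1), it is at most $-\delta/2$ on the lower face and at
least $\delta/2$ on the upper face. For $i=3,4$, pair $F_{i,n}$ with the
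variable $v_i(n)$. By Lemma~\ref{lem:model}(2), it is at most
$-\frac13+\frac32\delta$ on the lower face and at least
$\frac13-\frac32\delta$ on the upper face. This pairing is a bijection between
functions and variables. The Poincar\'e--Miranda theorem gives a common zero.
\end{proof}

We now define the game. Number the resources $0,1,\dots,4$. For $\tau>0$ put
\[
c_0(x)=M\Big(\frac{1-x}{\tau}\Big),\qquad
c_i(x)=g_i\Big(\log\frac{x}{\tau t_i}\Big)-\log(\tau t_i)\quad(1\le i\le4).
\]
These functions extend to continuous nondecreasing functions on $[0,1]$. The
coordinates
\[
u_i=\log\frac{x_i}{\tau t_ix_0}\qquad(1\le i\le 4)
\]
identify the interior of $\Delta$ with $\R^4$. In them
$x_0=1/(1+\tau R(u))$ and $(1-x_0)/\tau=x_0R(u)$. By \eqref{log}, the map $f$
sends $u$ to the point with coordinates
\begin{equation}\label{realize}
c_0(x_0)-c_i(x_i)-\log(\tau t_i)=M\big(x_0R(u)\big)-g_i(u_i+\log x_0).
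\end{equation}
As $\tau\to0$, we have $x_0\to1$ uniformly on the boxes. Fix $\tau$ so that
\eqref{realize} is within $\delta/4$ of $G$ there.

Next replace each cost by a polynomial with positive derivative, at uniform
distance at most $\delta/8$. A Bernstein polynomial of high degree plus a small
positive multiple of $x$ will do. This changes the left side of
\eqref{realize} by at most $\delta/4$. So Lemma~\ref{lem:cover} applies to the
memoryless map of the new game.

The graph $\Gamma$ has the closed paths $6\to6$ and $7\to8\to7$. For each
$k\ge0$, it also has the closed path that runs through $1,2,3,4,5$ and then
visits $6$ exactly $k$ times. Since the boxes are disjoint, the corresponding
orbits have periods $1$, $2$ and $5+k$. Periods $3$ and $4$ are absent by
Theorem~\ref{thm:forbidden}.

Finally, let $\Gamma'$ be the subgraph on $\{1,\dots,6\}$. The points whose
forward orbits follow an infinite path of $\Gamma'$ through the boxes form a
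compact forward invariant set. The itinerary map from this set to the subshift
of $\Gamma'$ is continuous, and its image contains all periodic paths. These
are dense, because $\Gamma'$ is strongly connected, so the map is onto. Hence
$h(f)$ is at least the entropy $\log\beta$ of the subshift. The first-return
loops at the vertex $1$ have lengths $5,6,7,\dots$, with one loop of each
length. Thus $\sum_{n\ge5}\beta^{-n}=1$, that is,
\[
0=\beta^5-\beta^4-1=(\beta^2-\beta+1)(\beta^3-\beta-1).\qedhere
\]
\end{proof}

Asking for stable cycles does not shorten the list of periods.

\begin{corollary}\label{cor:attracting}
For every finite set $P\subset\N\setminus\{3,4\}$ there is a polynomial game
with five parallel resources in which $f$ has an attracting cycle of each
period in $P$.
\end{corollary}

\begin{proof}
In the game of Theorem~\ref{thm:all}, pick one orbit of each period in $P$.
These orbits use finitely many loads. Replace each $c_i$ by a $C^1$ function
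with positive derivative that has the same values at these loads, and very
small derivative there. This is possible because $c_i$ is strictly increasing.
The orbits are unchanged, and by \eqref{Df} they become hyperbolic and
attracting. They persist when the new costs are approximated in $C^1$ by
polynomials.
\end{proof}

\subsection{Strange attractors with three resources}

From now on $m=3$, so $T$ is a plane. Let $D\subset T$ be its closed unit disc.
The $C^1$ norm is the larger of the supremum norms of a map and of its
derivative.

\begin{theorem}\label{thm:universal}
Let $\bar c\in C^1[0,1]$ satisfy $\bar c'>0$ and $\bar c'(1/3)=3$. Let
$\psi\colon D\to T$ be a smooth orientation-preserving embedding, and let
$\eps>0$. Then there are a polynomial game with $\|c_i-\bar c\|_{C^1}<\eps$ for
$i=1,2,3$, an integer $N\ge1$, and a disc $x+rD$ in the interior of $\Delta$,
such that the map
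\[
\xi\longmapsto\frac{f^N(x+r\xi)-x}{r}
\]
is $\eps$-close to $\psi$ in $C^1(D)$.
\end{theorem}

The condition $\bar c'(1/3)=3$ makes $Df$ equal to $-I$ at the center of the
simplex when all costs equal $\bar c$. We will create a long cycle near the
center along which no resource has the same load twice. The costs can then be
modified independently at each step of the cycle, and these modifications are
composed to produce $\psi$.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We may assume $\eps<\min(1,\min\bar c')$. Put $\delta=\eps/10$. Let $J$ be an
open interval around $1/3$ on which
\[
|\bar c'(t)-3|,\quad |1/t-3|,\quad |\log 3t|,\quad |\bar c(t)-\bar c(1/3)|
\]
are all less than $\delta$. Choose $z(0),z(1)\in\Delta\cap J^3$ that differ in
every coordinate, such that the line through them contains no vertex of
$\Delta$. Extend by $z(n+2)=z(n)$. By \eqref{sigma},
\begin{equation}\label{span}
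\Sigma_{z(0)}e_i\ \text{ and }\ \Sigma_{z(1)}e_i\ \text{ span }T
\qquad(i=1,2,3).
\end{equation}

A \emph{kick of type} $k\in\{0,1\}$ is a map of $T$ of the form
\[
\xi\longmapsto\xi+\Sigma_{z(k)}\phi(\xi),\qquad
\phi(\xi)=\big(\phi_1(\xi_1),\phi_2(\xi_2),\phi_3(\xi_3)\big),
\]
where the $\phi_i\colon\R\to\R$ are smooth and $|\phi_i'|\le\delta$.

\begin{lemma}\label{lem:kicks}
The embedding $\psi$ is a limit in $C^1(D)$ of finite compositions of kicks.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the closure of the set of finite compositions of kicks, for
$C^1$ convergence on compact sets. It is closed under composition. Let
$\mathcal V$ be the set of smooth vector fields on $T$, with bounded
derivative, whose time-$t$ maps belong to $\mathcal H$ for all $t\in\R$.

Euler's scheme and the Lie--Trotter product formula converge in $C^1$ on
compact sets for such fields, as one sees by adjoining the variational
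equation. By the product formula, $\mathcal V$ is a vector space. By Euler's
scheme, it contains $\varphi(\xi_i)\Sigma_{z(k)}e_i$ for every smooth $\varphi$
with bounded derivative, since short Euler steps for this field are kicks. By
\eqref{span}, it therefore contains $\varphi(\xi_i)w$ for every $w\in T$.

Since $\xi_1,\xi_2$ are coordinates on $T$, all linear fields belong to
$\mathcal V$. Their flows generate $GL^+(T)$, so $GL^+(T)\subset\mathcal H$.
Thus $\mathcal V$ is invariant under conjugation by $GL^+(T)$, and it contains
$\varphi(\ell(\xi))w$ for every linear functional $\ell$. In particular, it
contains all trigonometric polynomial fields, of any period. These approximate
any compactly supported smooth field in $C^1$ on arbitrarily large squares. So
$\mathcal V$ contains all compactly supported smooth fields.

An orientation-preserving embedding of a disc is isotopic to the inclusion. By
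the isotopy extension theorem \cite[Chapter 8]{Hirsch}, $\psi$ is the
restriction of the time-one map of a compactly supported time-dependent field.
Freezing this field on short time intervals shows that its time-one map belongs
to $\mathcal H$.
\end{proof}

Fix a composition $K_{N-1}\circ\dots\circ K_0$ of kicks within $\eps/4$ of
$\psi$ in $C^1(D)$. The identity is a kick of both types. By inserting
identities, we may assume that
\[
K_n(\xi)=\xi+\Sigma_{z(n+1)}\phi^{(n)}(\xi),
\]
and that $N$ is even and as large as we wish.

\begin{lemma}\label{lem:cycle}
For every sufficiently large even $N$ there are $N$-periodic sequences
$x(n)\in\Delta\cap J^3$ and $\mu(n)\in\R$, with $x(n)$ arbitrarily close to
$z(n)$ and $\mu(n)$ arbitrarily close to $0$, that have the following property.
Put
\[
\gamma_i(n)=\mu(n)-\log x_i(n+1).
\]
Then, for each $i$, the loads $x_i(0),\dots,x_i(N-1)$ are distinct, and
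\begin{equation}\label{secant}
\left|\frac{\gamma_i(n)-\gamma_i(n')}{x_i(n)-x_i(n')}-3\right|<\delta
\qquad(0\le n<n'<N).
\end{equation}
\end{lemma}

\begin{proof}
For diagonal matrices $C(0),C(1)$, extended with period two, let
$L_n=-\Sigma_{z(n+1)}C(n)$, acting on $T$. When $C(n)=\diag(1/z(n+1))$, we have
$L_0=L_1=-I$ by \eqref{sigma}. At this point the derivative of
$(C(0),C(1))\mapsto L_1L_0$ is
\[
(U_0,U_1)\longmapsto\Sigma_{z(1)}U_0+\Sigma_{z(0)}U_1 .
\]
By \eqref{span}, its image contains all the maps $\xi\mapsto\xi_iw$ with
$w\in T$. So it is onto the space of linear maps of $T$. By the implicit
function theorem, for large even $N$ we can choose $C(0),C(1)$ such that
$|C_{ii}(n)-3|<\delta$ and $L_1L_0$ is the rotation by $4\pi/N$.

Every solution of $\xi(n+1)=L_n\xi(n)$ then satisfies $\xi(n+N)=\xi(n)$. Let
$0\le n<n'<N$ have the same parity. The equality $\xi_i(n)=\xi_i(n')$ is a
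nontrivial linear condition on $\xi(0)$, because $L_0$ and the difference of
two distinct rotations are invertible. Choose $\xi(0)$ so that none of these
equalities holds.

With $\nu(n)=\langle z(n+1),C(n)\xi(n)\rangle$, the recursion reads
\[
\frac{\xi_i(n+1)}{z_i(n+1)}=\nu(n)-C_{ii}(n)\xi_i(n).
\]
Set $x(n)=z(n)+\rho\xi(n)$ and $\mu(n)=\rho\nu(n)$. Then
\[
\gamma_i(n)=-\log z_i(n+1)+\rho\,C_{ii}(n)\xi_i(n)+O(\rho^2).
\]
For small $\rho>0$ the loads of each resource are distinct. As $\rho\to0$, the
quotient in \eqref{secant} tends to $C_{ii}(n)$ if $n$ and $n'$ have the same
parity. Otherwise it tends to
\[
\frac{\log z_i(0)-\log z_i(1)}{z_i(0)-z_i(1)},
\]
which equals $1/t$ for some $t\in J$. Both limits differ from $3$ by less than
$\delta$.
\end{proof}

Take the cycle so close to $z(n)$ that the maps
$\widetilde K_n(\xi)=\xi+\Sigma_{x(n+1)}\phi^{(n)}(\xi)$ have composition
within $\eps/2$ of $\psi$ in $C^1(D)$. Choose $S$ so that $D$ and its images
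under all partial compositions $\widetilde K_n\circ\dots\circ\widetilde K_0$
lie in $\{\|\xi\|_\infty\le S-1\}$.

Put $\kappa=\bar c(1/3)-\log3$ and $s_n=(-1)^n$. For small $r>0$, the intervals
$|t-x_i(n)|\le rS$, $0\le n<N$, are disjoint subsets of $J$. On the $n$-th of
them define
\begin{equation}\label{local}
c_i(t)=\kappa+\gamma_i(n)+\frac{t-x_i(n)}{x_i(n+1)}
+rs_n\,\phi_i^{(n)}\Big(s_n\frac{t-x_i(n)}{r}\Big).
\end{equation}
For small $r$, the function $c_i-\bar c$ and its derivative are less than
$3\delta$ in absolute value on these intervals. By \eqref{secant}, so is its
difference quotient across each gap between them. On each gap we can therefore
choose a continuous derivative of absolute value less than $3\delta$, with the
required endpoint values and the required integral. Beyond the outermost
intervals we extend $c_i-\bar c$ linearly. This gives $c_i\in C^1[0,1]$ with
$\|c_i-\bar c\|_{C^1}<6\delta<\eps$. In particular, $c_i'>0$.

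Let $\xi\in T$ with $\|\xi\|_\infty\le S$. By \eqref{local}, the cost vector at
the state $x(n)+rs_n\xi$ is, up to a common additive constant,
\[
-\log x(n+1)+rs_n\Big(\frac{\xi}{x(n+1)}+\phi^{(n)}(\xi)\Big).
\]
The derivative of the map $y\mapsto(e^{y_i}/\sum_je^{y_j})_i$ at
$y=\log x(n+1)$ is $\Sigma_{x(n+1)}$. Using \eqref{sigma}, we get
\[
\frac{f\big(x(n)+rs_n\xi\big)-x(n+1)}{rs_{n+1}}\longrightarrow
\widetilde K_n(\xi)\qquad(r\to0),
\]
in $C^1$ on $\{\|\xi\|_\infty\le S\}$. Compose these maps for $n=0,\dots,N-1$,
and note that $s_N=1$ and $x(N)=x(0)$. For small $r$, the rescaled iterate at
$x=x(0)$ is within $3\eps/4$ of $\psi$. Finally, approximate the costs in $C^1$
by polynomials. All the required inequalities are strict, so they persist.
\end{proof}

\begin{corollary}\label{cor:plykin}
Let $\bar c$ be as in Theorem~\ref{thm:universal}, for example
$\bar c(t)=3t$. There are polynomial games with three resources, with all costs
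arbitrarily $C^1$-close to $\bar c$, in which $f$ has a hyperbolic strange
attractor.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:universal} to Plykin's embedding, with $\eps$ so small
that its attractor persists. Then $f^N$ has a hyperbolic strange attractor
$\Lambda$. Since $f$ is a diffeomorphism onto its image,
$\bigcup_{n=0}^{N-1}f^n(\Lambda)$ is one for $f$.
\end{proof}

Thus the conclusion of Remark~\ref{rem:affine} can be destroyed by an
arbitrarily small change in the costs and their slopes. The resulting chaos, in
contrast, survives all sufficiently small changes of this kind.

\subsection{Memory loss can create chaos}

\begin{theorem}\label{thm:create}
For every $\sigma_0\in[0,1)$ there is a polynomial game with three parallel
resources that has both of the following properties.
\begin{enumerate}
\item For every $\sigma\in[0,\sigma_0]$, the map $f_\sigma$ has a unique
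interior fixed point, and every interior trajectory converges to it.
\item The map $f_1$ has a hyperbolic strange attractor.
\end{enumerate}
\end{theorem}

The fixed point in (1) is the Nash equilibrium for $\sigma=0$, and the
perturbed equilibrium in the sense of \cite{BCFMP} for $\sigma>0$. We prove
convergence by the usual descent estimate for mirror descent, choosing costs
that are steep only near the load $1/3$.

\begin{proof}
Put $\lambda_0=1-\sigma_0$ and $\theta=1+\lambda_0/2$. Choose
$0<\eta\le1/26$ with
\[
(3+\eta)\big(\tfrac13+2\eta\big)\le\theta,
\]
and let $I=[\frac13-\eta^2,\frac13+\eta^2]$. Take $\bar c\in C^1[0,1]$ with
$0<\bar c'\le3$, $\bar c'(1/3)=3$, and $\bar c'\le\frac12$ outside $I$.
Corollary~\ref{cor:plykin} gives a polynomial game satisfying (2), with costs
so close to $\bar c$ that
\begin{equation}\label{close}
c_i'\le\bar c'+\eta\qquad\text{and}\qquad c_i(0)<c_j(1/2)
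\qquad\text{for all }i,j.
\end{equation}

For $s,t\in(0,1]$ put
\[
D_i(s,t)=\int_s^t(t-u)c_i'(u)\,du,\qquad
q(s,t)=\frac{(t-s)^2}{2\max(s,t)} .
\]
We claim that $D_i\le\theta q$. Suppose first that the segment between $s$ and
$t$ meets $I$ and has length at most $\eta$. Then
$\max(s,t)\le\frac13+2\eta$, so
\[
D_i(s,t)\le\tfrac12(3+\eta)(t-s)^2\le\theta q(s,t).
\]
Otherwise the segment misses $I$ or is longer than $\eta$. We use
$c_i'\le\frac12+\eta+3\cdot\mathbf 1_I$. The last term contributes nothing if
the segment misses $I$, and at most $6\eta^2|t-s|\le6\eta(t-s)^2$ if it is
longer than $\eta$. Hence
\[
D_i(s,t)\le\tfrac12\big(\tfrac12+13\eta\big)(t-s)^2\le q(s,t).
\]
This proves the claim.

Fix $\sigma\le\sigma_0$, and define the continuous function
\[
E(x)=\sum_i\Big(\int_0^{x_i}c_i(u)\,du+\sigma x_i\log x_i\Big)
\]
on $\Delta$. Let $x$ be an interior point and $y=f_\sigma(x)$. By \eqref{ewa},
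$c_i(x_i)+\sigma\log x_i$ equals $\log(x_i/y_i)$ plus a constant independent
of $i$. Therefore
\begin{align*}
E(y)-E(x)&=\sum_i(y_i-x_i)\log\frac{x_i}{y_i}+\sum_iD_i(x_i,y_i)
+\sigma\KL(y\|x)\\
&=\sum_iD_i(x_i,y_i)-\KL(x\|y)-(1-\sigma)\KL(y\|x).
\end{align*}
Since $t\log(t/s)-t+s=\int_s^t(t-u)u^{-1}du\ge q(s,t)$, both divergences are at
least $\sum_iq(x_i,y_i)$. It follows that
\[
E(y)-E(x)\le-\frac{\lambda_0}{2}\sum_iq(x_i,y_i)
\le-\frac{\lambda_0}{4}\|y-x\|_2^2 .
\]

As $E$ is bounded, the steps of any interior trajectory tend to zero. Since
$f_\sigma$ is continuous on $\Delta$, the limit set of the trajectory is a
connected set of fixed points. At a fixed point, $c_i(x_i)+\sigma\log x_i$ is
constant on the support. These functions of $x_i$ are strictly increasing, so
there is at most one fixed point with each support. Hence the trajectory
converges to a fixed point $x^*$.

It remains to show that $x^*$ is interior. The quantity $w=\log(x_i/x_j)$
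satisfies
\[
w(n+1)=(1-\sigma)w(n)+c_j(x_j(n))-c_i(x_i(n)).
\]
If $\sigma>0$, all these sequences are bounded, so $x^*$ is interior. Let
$\sigma=0$, and suppose that $x_i^*=0$. Then $x_j^*\ge1/2$ for some $j$. By
\eqref{close}, $w(n)$ is eventually increasing. This contradicts
$w(n)\to-\infty$.
\end{proof}

\section{Conclusions}

On parallel resources with arbitrary nondecreasing costs, total memory loss
excludes exactly two periods, three and four. The stronger conclusion of
\cite{BCFMP}, that only periods one and two occur, holds when there are two
resources or when the costs are affine. Once both assumptions are dropped, the
memoryless dynamics can have a strange attractor, even in a game where agents
with a little memory converge to equilibrium from every interior state.

Several questions remain. We do not know whether three or four resources
suffice for all the periods in Theorem~\ref{thm:all}. Our constructions also
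rely on marginal costs that both rise and fall, so they do not decide whether
memoryless learning on parallel resources can be chaotic with convex costs.
Finally, the proof of Theorem~\ref{thm:forbidden} uses that all resources
respond to one common signal. It would be interesting to know for which other
networks periods three and four are excluded.

\end{document}
```
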